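# Planning for Distance, Scored by SPL: Sharp Trade-offs for Search with Probabilistic Goal Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot looking for a misplaced object is often made to minimize expected travel distance, and is then evaluated by Success weighted by Path Length (SPL). We determine how far these two objectives can disagree. Let $\beta(\alpha)$ be the fraction of the optimal SPL that can always be kept within $\alpha$ times the optimal expected distance. We prove that $\beta/(1-\beta)=\Theta(\ln\alpha)$ for all $\alpha>1$, with sharp constants at both ends: $\beta(1+\epsilon)\sim\epsilon/2$ and $1-\beta(\alpha)\sim\ln 3/\ln\alpha$. Both rates are attained by efficiently merging two given paths. We also analyze the exact distance minimizer. With $k$ vantage points, its SPL can be $O(1/k)$ while the optimum tends to one. If the optimal SPL is $s$ and distances from the start vary by a factor $\Delta$, its worst-case SPL is asymptotic to $2(1-\sqrt{1-s})^2/\ln\Delta$.

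## 1 Introduction

In object-goal navigation, a robot moves through a scene until it sees a requested object. Rudra et al. [15] learn the probability of seeing the object from each of $k$ vantage points, and order the points by solving a Weighted Minimum Latency Problem (WMLP). They plan for expected distance because the solver handles it well. They report SPL [1], the mean ratio of shortest distance to travelled distance, because it is the customary score. This raises a question that remains even with perfect learning and an exact solver: *how much SPL is lost by planning for distance, and what does it cost to recover it?*

Earlier work bearing on this question is of two kinds. The first treats one objective at a time. Constant-factor approximations are known for minimum latency [6, 10] and for exponentially discounted rewards [7]. The search ratio [13] is the worst-case ratio of travelled to shortest distance. Practical shortcomings of SPL are discussed in [5].

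The second kind seeks one solution for several objectives, and is closest to our work. Stein and Wein [17] and Aslam et al. [3] splice two schedules to approximate both makespan and weighted completion time. The latter obtain factors $(1+\rho,\ e^\rho/(e^\rho-1))$ and also treat tours. All-norm routing [11, 9] approximates every symmetric norm of the arrival times within a constant. These results do not cover SPL, which is a reward in the reciprocals of the arrival times. We know of no earlier analysis of its trade-off with latency.

We obtain three results.

1. An $\epsilon$ fraction of extra distance secures an $\epsilon/2$ fraction of the optimal SPL, asymptotically, and no more.
2. Keeping a $1-\epsilon$ fraction of the optimal SPL costs a factor $3^{(1+o(1))/\epsilon}$ in distance in the worst case.
3. The exact WMLP solution can lose a factor $\Theta(k)$ in SPL. We find its worst case, including the leading constant, in terms of the range of distances in the scene.

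Some of our tools are borrowed. Randomly shifted geometric budgets are standard in search [12] and minimum latency [10]. Sitters [16] uses rare returns to the start, and biased alternation between two directions appears in [2]. Algorithm 2 below adapts these ideas directly. The new ingredients are the removal of the return cost in Algorithm 1, the analysis of the exact planner, and the matching instances.

Section 2 gives the model, algorithms and theorems. Section 3 derives a polynomial-time method, Section 4 describes the hard environments, and Section 5 discusses limitations. The theorems are proved in Appendix A.

## 2 Model and Algorithms

**Model.** An instance consists of a start $x_0$, a set of $k$ vantage points, a metric $\mathrm{dist}$ on all these points, and probabilities $p_v>0$ summing to one. With probability $p_v$ the object is visible from $v$ and from no other vantage point. This is the planning model of [15, Eq. (2)] for fixed vantage points with disjoint visibility, conditioned on no detection failure.

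Write $d_v=\mathrm{dist}(x_0,v)>0$, $d_-=\min_v d_v$ and $d_+=\max_v d_v$. The *spread* of the instance is $d_+/d_-$.

A path $J$ is an ordering of the vantage points, and $T_J(v)\ge d_v$ is the distance travelled from $x_0$ until $v$ is visited. Any walk through all the points can be shortcut to a path without delaying a first visit. The latency and the SPL of $J$ are
$$
L(J)=\sum_v p_v\,T_J(v),\qquad S(J)=\sum_v p_v\,\frac{d_v}{T_J(v)} .
$$
Let $L^\star=\min_J L(J)$ and $S^\star=\max_J S(J)$.

**Planning and Trade-off.** Both scores are averages over episodes, so a planner may draw its path at random. Define
$$
\beta(\alpha)=\inf_{\text{instances}}\ \max\Big\{\frac{\mathbb E\,S(J)}{S^\star}\ :\ \mathbb E\,L(J)\le\alpha L^\star\Big\},
$$
where the maximum is over distributions on paths. Define $\beta_{\rm det}(\alpha)\le\beta(\alpha)$ in the same way for a single path.

For the exact planner, let $\sigma(s,\Delta)$ be the infimum of $S(A)$ over all latency minimizers $A$ of instances with $S^\star\ge s$ and spread at most $\Delta$.

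**Algorithms.** Both algorithms take a path $A$ of low latency and a path $B$ of high SPL. Write $a_v=T_A(v)$ and $b_v=T_B(v)$. Let $B[u]$ be the closed walk that follows $B$ through all points with $b_v\le u$ and returns to $x_0$. Its length is at most $2u$. Define $A[u]$ likewise.

Given $\lambda>1$, both algorithms use the grid $t_i=\lambda^{i+U}$, $i\in\mathbb Z$, with $U$ uniform on $[0,1)$. All steps with sufficiently negative $i$ are empty.

> **Algorithm 1: excursions, for a small distance allowance.**
> **Input:** $A$, $B$, $\lambda>1$, and $\rho,\eta>0$.
> 1. Call $v$ *remote* if $d_v>\eta\rho\,a_v$. Let $\mu$ be the total probability of the remote points.
> 2. Set $R(t)=\sum_{v:a_v>t}p_v$ and $\tau=\min\{t\ge0: R(t)\le\mu/\eta\}$.
> 3. For each $i$ with $t_i<\tau$, let $z_i$ be the last non-remote point $v$ of $A$ with $a_v\le t_i$, or $x_0$ if there is none. Excursion $i$ goes from $z_i$ to $x_0$, runs $B[\rho t_i]$, and returns to $z_i$.
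> 4. Follow $A$, making excursion $i$ at $z_i$, in increasing order of $i$. Shortcut the walk.

> **Algorithm 2: alternation, for a large distance allowance.**
> **Input:** $A$, $B$, $\lambda>1$, and $\delta>0$.
> 1. In round $i$, run $B[t_i]$ and then $A[\delta t_i]$.
> 2. Stop when every point has been visited. Shortcut the walk.

Interrupting $A$ is expensive when the robot is far from $x_0$ relative to the distance it has walked. Points visited at such moments already score well under SPL. So either $A$ needs no repair, or these points have little probability and Algorithm 1 can avoid interrupting at them.

**Analysis.**

**Theorem 1.** *The trade-off satisfies the following.*

*(a) For $0<\epsilon\le1$,*
$$
\frac\epsilon2\big(1-O(\epsilon^{1/4})\big)\le\beta(1+\epsilon)\le\frac\epsilon2,\qquad \beta_{\rm det}(1+\epsilon)\ge\frac{\epsilon}{64}.
$$

*(b) As $\alpha\to\infty$, both $\beta(\alpha)$ and $\beta_{\rm det}(\alpha)$ equal $1-\dfrac{\ln3+o(1)}{\ln\alpha}$.*

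*(c) Uniformly over $\alpha>1$, we have $\dfrac{\beta(\alpha)}{1-\beta(\alpha)}=\Theta(\ln\alpha)$, and likewise for $\beta_{\rm det}$.*

*The lower bounds are constructive. They hold for arbitrary input paths, with $L(A)$ and $S(B)$ in place of $L^\star$ and $S^\star$. The upper bounds hold on trees.*

In particular $\beta(1)=0$, so exact planning keeps no fixed fraction of the SPL. The next theorem says what it does keep.

**Theorem 2.** *Latency minimizers satisfy the following.*

*(a) In an instance of spread at most $\Delta$, every latency minimizer $A$ has*
$$
S(A)\ge\max\Big\{\frac{(S^\star)^2}{4+2\ln\Delta},\ \frac1{2k-1}\Big\}.
$$

*(b) For each fixed $s\in(0,1)$, as $\Delta\to\infty$,*
$$
\sigma(s,\Delta)=(2+o(1))\,\frac{(1-\sqrt{1-s})^2}{\ln\Delta}.
$$

*(c) For every odd $k\ge3$ there is a tree instance with $S^\star=1-O(1/k^2)$ in which every latency minimizer has SPL $O(1/k)$.*

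Thus a learner can have zero regret in expected distance and almost zero SPL, in a scene where almost perfect SPL is available.

## 3 Proposed Method

The path $A$ may come from any planner, including a solver stopped early. It remains to compute $B$.

### 3.1 A path of high SPL

Rooted orienteering asks for a walk from $x_0$, of length at most a given budget, that collects the largest total prize. It has a polynomial-time $\gamma$-approximation for an absolute constant $\gamma$ [7, 4]. We apply it with the usual doubling of budgets [6].

Give $v$ the prize $p_vd_v$. Compute a $\gamma$-approximate walk for each budget $2^i$ with $\lceil\log_2d_-\rceil\le i\le\lceil\log_2(2kd_+)\rceil$. Let $B$ run these walks in order, returning to $x_0$ after each, and then visit any remaining points.

For any path $J$, put $W_J(t)=\sum_{v:T_J(v)\le t}p_vd_v$, so that $S(J)=\int_0^\infty W_J(t)\,t^{-2}dt$. Walk $i$ ends within distance $3\cdot2^i$, and the largest budget suffices to collect every prize. Hence $W_B(6t)\ge W_J(t)/\gamma$ for all $t$ and $J$. Integrating gives $S(B)\ge S^\star/(6\gamma)$.

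### 3.2 Repairing a plan

Combining this path with Theorem 1(a) gives the following.

**Corollary.** *For $0<\epsilon\le1$, any path $A$ can be converted in polynomial time into a path $J$ with $L(J)\le(1+\epsilon)L(A)$ and $S(J)\ge\epsilon S^\star/(384\gamma)$. The order in $\epsilon$ cannot be improved, even with unlimited computation.*

## 4 Hard Environments

Two families of trees show that the bounds are tight. Each can be read as a floor plan of narrow corridors. We give unnormalized weights where convenient, since scaling all weights leaves $L/L^\star$ and $S/S^\star$ unchanged.

**The broom.** A corridor leaves $x_0$ and has a vantage point of weight $q/x$ at each distance $x=1,\dots,K$. There are also $n$ leaves, each joined to $x_0$ by an edge of length $r$. In the limits we take, the leaves determine the latency and the corridor determines the SPL. Each trip into one part delays the other.

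**The comb.** Fix numbers $0<y_1<\dots<y_K$ and $1=G_1>\dots>G_K>0$.

- A corridor from $x_0$ has junction $j$ at distance $y_j$. For $j\ge2$, this junction is a vantage point of weight $G_{j-1}-G_j$.
- At each junction $i<K$, a side passage of length $\ell_i$ ends in a vantage point, called tip $i$, of small weight $\zeta$.
- At junction $K$ there are $n$ leaves, each at distance $r$ from it and of weight $G_K/n$.

Walking straight down the corridor gives every junction a perfect score. The exact planner instead clears each side passage as it passes, to avoid backtracking before the leaves. As $nr\to\infty$, this saves a vanishing fraction of the latency. It can nevertheless forfeit almost all the SPL.

## 5 Limitations and Future Work

Our results are worst-case statements for known probabilities and fixed vantage points, and we report no experiments. The hard instances have many points or a large spread. For spread at most 20, Theorem 2(a) guarantees SPL at least $(S^\star)^2/10$.

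Theorem 1(b), Theorem 2(b), and Theorem 1(c) for $\beta$ remain true with overlapping visibility, as shown at the end of the appendix. We prove the sharp constant $1/2$ only for disjoint visibility and randomized planners. The exact value of $\beta(\alpha)$ at intermediate $\alpha$, and the best constant for $\beta_{\rm det}$ near $\alpha=1$, remain open.

## References

[1] P. Anderson et al. On evaluation of embodied navigation agents. arXiv:1807.06757, 2018.

[2] S. Angelopoulos, T. Lidbetter, K. Panagiotou. Search games with predictions. arXiv:2401.01149, 2024.

[3] J. Aslam, A. Rasala, C. Stein, N. Young. Improved bicriteria existence theorems for scheduling. SODA, 1999.

[4] N. Bansal, A. Blum, S. Chawla, A. Meyerson. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. STOC, 2004.

[5] D. Batra et al. ObjectNav revisited: On evaluation of embodied agents navigating to objects. arXiv:2006.13171, 2020.

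[6] A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, M. Sudan. The minimum latency problem. STOC, 1994.

[7] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. SIAM J. Comput., 2007.

[8] H. David, H. Nagaraja. *Order Statistics*. Wiley, 3rd edition, 2003.

[9] M. Farhadi, A. Toriello, P. Tetali. The traveling firefighter problem. arXiv:2107.10454, 2021.

[10] M. Goemans, J. Kleinberg. An improved approximation ratio for the minimum latency problem. Math. Programming, 1998.

[11] D. Golovin, A. Gupta, A. Kumar, K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. FSTTCS, 2008.

[12] M.-Y. Kao, J. Reif, S. Tate. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. Inform. and Comput., 1996.

[13] E. Koutsoupias, C. Papadimitriou, M. Yannakakis. Searching a fixed graph. ICALP, 1996.

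[14] A. Rasala, C. Stein, E. Torng, P. Uthaisombut. Existence theorems, lower bounds and algorithms for scheduling to meet two objectives. SODA, 2002.

[15] S. Rudra et al. A contextual bandit approach for learning to plan in environments with probabilistic goal configurations. arXiv:2211.16309, 2022.

[16] R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. SODA, 2014.

[17] C. Stein, J. Wein. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. Oper. Res. Lett., 1997.

# Appendix

## A Theoretical Underpinning

Lemmas 1–4 lead to Theorem 1, and Lemmas 5–6 lead to Theorem 2. As in bicriteria scheduling [3, 14], the algorithms are analyzed by averaging over breakpoints. For measurable $f\ge0$, a change of variables gives
$$
\mathbb E\sum_{i\in\mathbb Z}f(t_i)=\frac1{\ln\lambda}\int_0^\infty f(t)\,\frac{dt}t. \tag{1}
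$$

**Lemma 1.** *Let $\kappa=2(1+\eta)\rho\lambda/(\lambda-1)$ and $S_0=S(B)-S(A)/(\eta^2\rho)$. The output $J$ of Algorithm 1 satisfies*
$$
\mathbb E L(J)\le\Big(1+\frac{2(1+\eta)^2\rho}{\ln\lambda}\Big)L(A),\qquad
\mathbb E S(J)\ge\frac{\rho\,(1-1/\lambda)}{(1+\kappa)\ln\lambda}\,S_0 .
$$
*For every value of $U$ it also satisfies*
$$
L(J)\le\big(1+(1+\eta)\kappa\big)L(A),\qquad S(J)\ge\frac{\rho\,S_0}{(1+\kappa)\lambda}.
$$

*Proof.* We have $\mathrm{dist}(x_0,z_i)\le\eta\rho t_i$, so excursion $i$ has length at most $2(1+\eta)\rho t_i$. It delays only points after $z_i$ in $A$. Each of these is remote or has $a_v>t_i$. Since $t_i<\tau$, their total probability is at most $R(t_i)+\mu\le(1+\eta)R(t_i)$. Therefore
$$
L(J)\le L(A)+2(1+\eta)^2\rho\sum_i t_iR(t_i).
$$
By (1), the sum has mean $L(A)/\ln\lambda$. It also equals $\sum_vp_v\sum_{i:t_i<a_v}t_i\le\frac{\lambda}{\lambda-1}L(A)$. This proves both latency bounds.

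The excursions with index at most $i$ have total length at most $\kappa t_i$. Fix $v$ with $a_v\le\tau$, and let $t(v)=t_i$ be the least grid point with $b_v\le\rho t_i$. If $t_i<\tau$, excursion $i$ visits $v$ and ends within distance $(1+\kappa)t_i$. Otherwise $a_v\le t_i$ and every excursion has index below $i$. In both cases $T_J(v)\le(1+\kappa)t(v)$, so
$$
S(J)\ge\frac1{1+\kappa}\sum_{v:a_v\le\tau}\frac{p_vd_v}{b_v}\cdot\frac{b_v}{t(v)} .
$$
The last factor always exceeds $\rho/\lambda$. By (1), its mean is
$$
\frac1{\ln\lambda}\int_{b_v/\rho}^{\lambda b_v/\rho}\frac{b_v}{t^2}\,dt=\frac{\rho(1-1/\lambda)}{\ln\lambda}.
$$
The definition of remote points gives $S(A)\ge\eta\rho\mu$. The threshold $\tau$ does not depend on $U$, and
$$
\sum_{v:a_v\le\tau}\frac{p_vd_v}{b_v}\ge S(B)-R(\tau)\ge S(B)-\frac\mu\eta\ge S_0 .
$$
Both SPL bounds follow. ∎

**Lemma 2.** *Let $h=2(1+\delta)\lambda/(\lambda-1)$. For every $v$, the output $J$ of Algorithm 2 always has $T_J(v)\le(h\lambda/\delta)\,a_v$. Moreover,*
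$$
\mathbb E\,T_J(v)\le\Big(1+\frac{2+2\lambda/\delta}{\ln\lambda}\Big)a_v,\qquad
\mathbb E\,\frac{b_v}{T_J(v)}\ge\frac1{\ln\lambda}\ln\frac{\lambda+h}{1+h}.
$$

*Proof.* The rounds up to $i$ have total length at most $ht_i$. Choose $i$ with $\delta t_i<a_v\le\delta t_{i+1}$. Then $T_J(v)\le ht_{i+1}\le(h\lambda/\delta)a_v$. We also have $T_J(v)\le a_v+(h+2\lambda)t_i$. By (1), this $t_i$ has mean $a_v(1-1/\lambda)/(\delta\ln\lambda)$. Since $(h+2\lambda)(1-1/\lambda)=2\delta+2\lambda$, the bound on $\mathbb E\,T_J(v)$ follows.

Now choose $i$ with $t_i<b_v\le t_{i+1}$. Then $T_J(v)\le b_v+ht_i$, and (1) gives
$$
\mathbb E\,\frac{b_v}{T_J(v)}\ge\frac1{\ln\lambda}\int_{1/\lambda}^1\frac{dz}{z(1+hz)}=\frac1{\ln\lambda}\ln\frac{\lambda+h}{1+h}. \qquad∎
$$

In the next two lemmas, $H_K=\sum_{x\le K}1/x$. Visiting the corridor of a broom first shows that $S^\star\ge qH_K$. We view each path as a walk along the edges of the tree.

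**Lemma 3.** *For every $\epsilon>0$, $\beta(1+\epsilon)\le\epsilon/2$.*

*Proof.* Take a broom with $M=\ln K>2$. Put $N=KM^2$, $r=N/(2n)$ and
$$
Q(t)=\frac1{1+t}-\frac1{1+N}.
$$
Give leaf $i$ the weight $\pi_i=Q(2r(i-1))-Q(2ri)$. These weights decrease in $i$ and are at most $2r$. Let $L_0=\sum_i(2i-1)r\pi_i$. As $n\to\infty$, $L_0\to\int_0^NQ\le\ln(1+N)$. Visiting the leaves first gives
$$
L^\star\le L_0+qH_K(N+K).
$$

Fix a path $J$. Suppose its $j$-th trip into the corridor reaches depth $u_j$ and begins after $m_j$ leaves have been visited. Put $w_j=2rm_j$. The $i$-th leaf visited is reached after distance at least $(2i-1)r+2\sum_{j:m_j<i}u_j$. The leaves remaining at trip $j$ weigh at least $Q(w_j)$. By the rearrangement inequality,
$$
L(J)\ge L_0+2\sum_ju_jQ(w_j). \tag{2}
$$

We bound $S(J)$ in three parts.

- The leaves contribute at most $2r\sum_{i\le n}1/(2i-1)\le N(1+\ln n)/n$.
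- A corridor point $x$ first reached on a trip with $w_j>N/M$ has $x/T_J(x)\le1/M$. These points contribute at most $qH_K/M$.
- A trip with $w_j\le N/M$ contributes at most $\sum_{x\le u_j}\frac qx\cdot\frac{x}{1+w_j}=\frac{qu_j}{1+w_j}$. For such a trip, $Q(w_j)\ge(1-2/M)/(1+w_j)$.

Together with (2), this gives
$$
S(J)\le\frac{q\,(L(J)-L_0)}{2(1-2/M)}+\frac{qH_K}M+\frac{N(1+\ln n)}n .
$$
The bound is affine in $L(J)$, so it holds in expectation for random paths. Substitute $\mathbb EL(J)\le(1+\epsilon)L^\star$ and divide by $qH_K$. Letting $n\to\infty$ and then $q\to0$ yields
$$
\beta(1+\epsilon)\le\frac{\epsilon\ln(1+N)}{2(1-2/M)H_K}+\frac1M .
$$
The right side tends to $\epsilon/2$ as $K\to\infty$. ∎

**Lemma 4.** *For every $\alpha\ge1$ and integer $K\ge1$,*
$$
1-\beta(\alpha)\ge\frac{\ln3-(6\alpha+2)/K}{H_K}.
$$

*Proof.* We may assume the right side is positive. Take a broom with $n$ even, $r=2/n$ and leaf weights $1/n$. Fix $q$ so small that $L^\star\le2+qH_K(4+K)\le3$.

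Given a path $J$, let $u\in\{0,\dots,K\}$ be the greatest corridor depth reached before the $(n/2+1)$-st leaf. The last $n/2$ leaves are each reached after distance at least $2u$, so $L(J)\ge u$.

Visiting the first $n/2$ leaves takes distance 2. Hence every corridor point $x>u$ has $T_J(x)\ge x+D$, where $D=2u+2$. The contribution of the corridor to $S(J)$ therefore falls short of $qH_K$ by at least $q$ times
$$
\sum_{x=u+1}^K\Big(\frac1x-\frac1{x+D}\Big)=\sum_{x=u+1}^{3u+2}\frac1x-\sum_{x=K+1}^{K+D}\frac1x\ \ge\ \ln3-\frac{2L(J)+2}K .
$$
The leaves contribute at most $(1+\ln n)/n$. Take expectations, use $\mathbb EL(J)\le3\alpha$, divide by $qH_K$, and let $n\to\infty$. ∎

***Proof of Theorem 1.*** (a) The upper bound is Lemma 3. For the randomized lower bound, return $A$ if $S(A)\ge\epsilon S(B)/2$. Otherwise run Algorithm 1 with
$$
\rho=\eta=\epsilon^{1/4},\qquad \ln\lambda=2(1+\eta)^2\rho/\epsilon .
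$$
Then $S_0\ge(1-\eta/2)S(B)$, and both $\kappa$ and $1/\lambda$ are $O(\eta)$. Lemma 1 gives $\mathbb EL(J)\le(1+\epsilon)L(A)$ and
$$
\mathbb ES(J)\ge\frac\epsilon2\cdot\frac{(1-1/\lambda)(1-\eta/2)}{(1+\eta)^2(1+\kappa)}\,S(B)=\frac\epsilon2\big(1-O(\eta)\big)S(B).
$$

For a single path, take $\lambda=2$, $\eta=1$, $\rho=\epsilon/16$ and $U=0$, so that $\kappa=\epsilon/2\le1/2$. Lemma 1 gives $L(J)\le(1+\epsilon)L(A)$ and $3S(J)\ge\rho S(B)-S(A)$. The better of $A$ and $J$ has SPL at least $\rho S(B)/4=\epsilon S(B)/64$.

(b) Run Algorithm 2 with $\delta=1/\ln\alpha$ and $\lambda=\alpha/(8\ln\alpha)$. Then $h\to2$, so $L(J)\le\alpha L(A)$ for every $U$ once $\alpha$ is large. By Lemma 2,
$$
\mathbb ES(J)\ge\Big(1-\frac{\ln(1+h)}{\ln\lambda}\Big)S(B)=\Big(1-\frac{\ln3+o(1)}{\ln\alpha}\Big)S(B).
$$
The output changes only when a grid point crosses one of the $2k$ numbers $b_v$ and $a_v/\delta$. We can therefore list all $O(k)$ outputs and keep the one of highest SPL. The matching bound is Lemma 4 with $K=\lceil(6\alpha+2)(1+\ln\alpha)\rceil$.

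(c) Since $\ln3>1$, the same choice of $K$ shows that $\beta(\alpha)<1$ for every $\alpha$. Both functions are nondecreasing, and they are positive for $\alpha>1$ by (a). They are thus bounded away from 0 and 1 on compact subsets of $(1,\infty)$. Parts (a) and (b) cover the two ends. ∎

**Lemma 5.** *Let $A$ minimize latency in an instance with $S^\star\ge s\ge0$ and spread at most $\Delta$. Then $S(A)\ge s^2/(4+2\ln\Delta)$ and, for every $\eta>0$,*
$$
S(A)\ge\frac{4\big(\sqrt{1+\eta}-\sqrt{1+\eta-s}\big)^2}{4+2\ln\Delta+1/\eta}.
$$

*Proof.* For any path $B$, put $G(u)=\sum_{v:b_v>u}p_v$ and $F(u)=\sum_{v:b_v\le u}p_va_v$. Running $B[u]$ and then $A$ cannot have smaller latency than $A$. Hence
$$
F(u)\le\sum_{v:b_v\le u}p_vb_v+2u\,G(u)\le2u. \tag{3}
$$

Now let $B$ maximize SPL. The function $\phi(u)=\min(u,d_+)/u^2$ decreases to zero and satisfies
$$
\frac{d_v}{b_v^2}\le\phi(b_v)\le\frac1{b_v},\qquad \int_{d_-}^\infty u\,|\phi'(u)|\,du\le2+\ln\Delta .
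$$
For any positive nondecreasing $\psi$ we have $\phi(b)\psi(b)\le\int_b^\infty|\phi'|\psi$. The Cauchy–Schwarz inequality then gives
$$
\Big(\sum_v\frac{p_vd_v}{b_v}\sqrt{\psi(b_v)}\Big)^2\le S(A)\sum_vp_va_v\frac{d_v}{b_v^2}\psi(b_v)\le S(A)\int_{d_-}^\infty|\phi'|\,\psi\,F\,du. \tag{4}
$$
Taking $\psi=1$ and using (3) proves the first claim.

For the second, take $\psi=1/(G+\eta)$. By (3), $\psi(u)F(u)\le2u+\eta^{-1}\sum_{v:b_v\le u}p_vb_v$. The integral in (4) is therefore at most
$$
4+2\ln\Delta+\frac1\eta\sum_vp_vb_v\phi(b_v)\le4+2\ln\Delta+\frac1\eta .
$$
Number the points in the order of $B$, and put $s_j=\sum_{i\le j}p_id_i/b_i$. Since $d_i\le b_i$, we have $G(b_j)\le1-s_j$. The sum on the left of (4) is thus at least
$$
\sum_j\frac{s_j-s_{j-1}}{\sqrt{1+\eta-s_j}}\ge\int_0^s\frac{dx}{\sqrt{1+\eta-x}}=2\big(\sqrt{1+\eta}-\sqrt{1+\eta-s}\big). \qquad∎
$$

**Lemma 6.** *Suppose a comb satisfies*
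$$
\sum_{i=z}^{j-1}\ell_i\,(G_i-G_j)<(y_j-y_z)\,G_j\qquad\text{for all }1\le z<j\le K. \tag{5}
$$
*Take $\zeta$ sufficiently small, and then $nr$ sufficiently large. Then, for every $j$, every latency minimizer visits tips $1,\dots,j-1$ before first reaching junction $j$.*

*Proof.* Take $\zeta$ below every junction weight. We first show that a minimizer visits the leaves last.

Suppose some leaf precedes the last non-leaf point. Move the last such leaf to just after that point. Each point it jumps over is reached at least $2r$ sooner, and no later leaf is delayed. The moved leaf is delayed by at most $Z$, defined as $2K$ times the diameter of the comb without its leaves. The latency changes by at most $Z/n-2r\zeta$, which is negative for large $nr$.

Now let $J$ visit the leaves last. For $j<K$, *phase $j$* of its walk runs from the first arrival at junction $j$ to the first arrival at junction $j+1$. Phase $K$ runs from the first arrival at junction $K$ until the walk enters a leaf edge. Let $L'(J)\le L(J)$ be the latency of the leaves and junctions, with junctions counted at first arrival. Then
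$$
L'(J)=y_1+G_K\,nr+\sum_{j=1}^KG_j\cdot(\text{length of phase }j).
$$
Let $A_0$ be the path that visits the points in corridor order, taking tip $j$ in phase $j$.

Let $z_j$ be the least index of a tip that $J$ has not visited at the start of phase $j$, or $K$ if there is none. Put $z_{K+1}=K$. This sequence is nondecreasing, with $z_1=1$ and $z_j\le j$. We compare $J$ with $A_0$ on two kinds of edges.

- *Side passages.* Each tip index $i$ lies in exactly one interval $[z_j,z_{j+1})$, and then $i\le j$. That tip is visited by the end of phase $j$. Its passage adds at least $2\ell_iG_j$ to $L'(J)$, and exactly $2\ell_iG_i$ to $L'(A_0)$.
- *Corridor.* If $z_j<z_{j+1}$, then tip $z_j$ is visited during phase $j$. That phase covers at least $2(y_j-y_{z_j})$ more corridor than it does in $A_0$. No phase covers less corridor than in $A_0$.

It follows that
$$
L'(J)-L'(A_0)\ge2\sum_{j:\,z_j<z_{j+1}}\Big[(y_j-y_{z_j})G_j-\sum_{i=z_j}^{j-1}\ell_i(G_i-G_j)\Big].
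$$
Each bracket is zero if $z_j=j$, and positive by (5) otherwise.

Suppose $z_j<j$ for some $j\le K$. The last index $j'$ with $z_{j'}=z_j$ has $z_{j'}<z_{j'+1}$ and $z_{j'}<j'$. Hence $L'(J)\ge L'(A_0)+\xi$, where $\xi>0$ is the smallest slack in (5).

On the other hand, $L(A_0)\le L'(A_0)+C\zeta$ for a constant $C$. Neither $C$ nor $\xi$ depends on $\zeta$, $n$ or $r$. For $\zeta<\xi/C$, the path $J$ is therefore not a minimizer. ∎

***Proof of Theorem 2.*** (a) The first bound is in Lemma 5. For the second, apply (3) to a path $B$ that begins with $v$, and take $u=d_v$. This gives $p_va_v\le(2-p_v)d_v$. By Cauchy–Schwarz,
$$
S(A)\ge\sum_v\frac{p_v^2}{2-p_v}\ge\frac1{2k-1}.
$$

For the other two parts, consider a comb as in Lemma 6 with its weights normalized. Every minimizer $A$ satisfies
$$
S(A)\le\sum_{j=2}^K\frac{(G_{j-1}-G_j)\,y_j}{2\sum_{i<j}\ell_i}+K\zeta+S_{\rm leaves},\qquad S^\star\ge\frac{1-G_K}{1+K\zeta}, \tag{6}
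$$
where $S_{\rm leaves}$ is the contribution of the leaves.

(b) The lower bound is Lemma 5 with $\eta=(\ln\Delta)^{-1/2}$.

For the upper bound, fix $s'\in(s,1)$. Put $c=1-\sqrt{1-s'}$, $K=\lfloor\Delta/2\rfloor$ and $\omega=c/((1-c)\ln K)$. For large $\Delta$ we have $\omega<1/2$. Define
$$
y_j=j,\qquad g_j=1-\frac{c\ln j}{\ln K},\qquad G_j=g_j^2,\qquad \ell_i=\frac{(1-2\omega)^2g_i\ln K}{2c},\qquad r=1 .
$$

We verify (5). For $i<j$,
$$
G_i-G_j<\frac{2c\,g_i\ln(j/i)}{\ln K},\qquad \frac{g_i}{g_j}\le1+\omega\ln\frac ji\le\Big(\frac ji\Big)^{\omega}. \tag{7}
$$
Hence $\ell_i(G_i-G_j)<(1-2\omega)^2G_j\,f(i/j)$, where $f(x)=x^{-2\omega}\ln(1/x)$.

The function $f$ is a product of nonnegative decreasing convex functions on $(0,1]$, so it is decreasing and convex. Its integral over $(0,1]$ is $(1-2\omega)^{-2}$. By monotonicity, the average of $f(i/j)$ over $z\le i<j$ is at most its average over $1\le i<j$. The $i$-th smallest of $j-1$ independent uniform variables on $[0,1]$ has mean $i/j$ [8]. Jensen's inequality therefore bounds the latter average by $\int_0^1f$. This proves (5).

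The lengths $\ell_i$ decrease, so $\sum_{i<j}\ell_i\ge(j-1)\ell_{j-1}$. By (7), the sum in (6) is at most
$$
\frac{2c^2}{(1-2\omega)^2\ln^2K}\sum_{j=2}^K\frac j{j-1}\ln\frac j{j-1}\ \le\ \frac{2c^2(\ln K+2)}{(1-2\omega)^2\ln^2K}=\frac{2c^2+o(1)}{\ln\Delta}.
$$
Since $1-G_K=s'$, we can choose $\zeta\le K^{-2}$ small enough for Lemma 6 and for $S^\star\ge s$. We then choose $n$ large enough for Lemma 6 and for $S_{\rm leaves}\le(K+1)(1+\ln n)/n\le1/K$.

All distances $d_v$ lie between $1$ and $K+1+(\ln K)/(2c)$, so the spread is at most $\Delta$ for large $\Delta$. Thus $\limsup_{\Delta\to\infty}\sigma(s,\Delta)\ln\Delta\le2c^2$. Letting $s'\downarrow s$ completes the proof of (b).

(c) Let $k=2K-1$ and $\nu_j=K+1-j$. Take
$$
y_j=2^j,\qquad G_j=\nu_j^2/K^2,\qquad \ell_i=\nu_i2^i/400,\qquad n=1 .
$$
For $m=j-i\ge1$ we have $(G_i-G_j)/G_j\le3m^2/\nu_j$ and $\nu_i\le2m\,\nu_j$. Since $\sum_{m\ge1}m^32^{-m}=26$,
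$$
\sum_{i=z}^{j-1}\ell_i\,\frac{G_i-G_j}{G_j}\le\frac{6\cdot26}{400}\,2^j<2^{j-1}\le y_j-y_z .
$$
So (5) holds. Take $\zeta\le K^{-3}$ sufficiently small, and then $r$ sufficiently large.

We have $G_{j-1}-G_j\le2\nu_{j-1}/K^2$ and $y_j/(2\ell_{j-1})=400/\nu_{j-1}$. Each term of the sum in (6) is therefore at most $800/K^2$. Also $S_{\rm leaves}\le G_K=1/K^2$. Hence $S(A)\le800/K$, while $S^\star\ge1-2/K^2$. ∎

**Remark (overlapping visibility).** Let $v$ range over object positions, each visible from a nonempty set of vantage points. Let $T_J(v)$ be the distance travelled until $v$ is first seen, and let $d_v$ be the distance from $x_0$ to the nearest point that sees it. The proofs of Lemmas 2 and 5 apply unchanged, and the hard instances remain valid. So Theorems 1(b) and 2(b) still hold.

Taking $\delta=\lambda=e^{4/\epsilon}$ in Lemma 2 gives $\beta(1+\epsilon)\ge\big(\tfrac14\ln\tfrac32-o(1)\big)\epsilon$ as $\epsilon\to0$. Theorem 1(c) for $\beta$ therefore holds in this model as well.
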